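\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
{\theorembodyfont{\rmfamily}\newtheorem{example}[definition]{Example:}}
\newenvironment{proof}{{\bf Proof:}}{\hspace*{\fill}$\Box$}

\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
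\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\Gl}{\operatorname{Gl}}
\newcommand{\Sl}{\operatorname{Sl}}
\newcommand{\ep}{\varepsilon}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmh}{\mathrm{h}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Hyperbolic Chain Control Sets on Homogeneous Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the uniformly hyperbolic chain control sets that a right-invariant control system with compact convex control range induces on any homogeneous space of any connected Lie group. Chains are measured in the quotient of a right-invariant metric. These sets correspond bijectively to the fixed points of one connected subgroup, which depends on the system but not on the space. Moreover, a chain control set is compact and uniformly hyperbolic if and only if it contains a periodic trajectory and the Floquet exponents of its periodic trajectories are bounded away from zero. For non-transitive smooth actions, this criterion holds after adding the condition that no control has two trajectories in the set. On flag manifolds, the fixed point criterion reduces to a theorem of Da Silva and Kawan.
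\end{abstract}

\section{Introduction}

Let $G$ be a connected Lie group with Lie algebra $\fg$. Elements $X_0,\ldots,X_m\in\fg$ and a compact convex control range $U\subset\R^m$ containing $0$ define a right-invariant control system, which descends to every manifold on which $G$ acts. Among the chain control sets of the induced systems, the uniformly hyperbolic ones are the best behaved. Under regularity assumptions they are closures of control sets (Colonius and Du \cite{CDu}), and there is a formula for their invariance entropy (Da Silva and Kawan \cite{DK2}). For the flag manifolds $\F_\Theta$ of a non-compact semisimple group, they were determined by Da Silva and Kawan \cite{DK1}. Their starting point is the list $E_{\Theta,w}$ of all chain control sets, indexed by Weyl group elements $w$, which comes from Braga Barros and San Martin \cite{BSM} and San Martin and Seco \cite{SMS}. They prove that $E_{\Theta,w}$ is uniformly hyperbolic iff a certain center bundle vanishes iff $\langle\Theta(\phi)\rangle\subset w\langle\Theta\rangle$, where $\Theta(\phi)$ is the flag type of the control flow $\phi$. Later work on flag manifolds treats partial hyperbolicity (Da Silva and Kawan \cite{DK3}) and the relation to control sets (Ayala, Da Silva and San Martin \cite{ADS}). Chain control sets have also been studied for affine systems on $\R^d$ (Colonius and Santana \cite{CSa}) and for linear systems on Lie groups (Da Silva \cite{DSi}).

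In this paper we remove the hypotheses on the group and on the space from the theorem of \cite{DK1}. From the Floquet exponents of the system on $G$ we construct a subalgebra $\fz_\phi\subset\fg$, and from it a center bundle. Let $H$ be any closed subgroup, and give $G/H$ the quotient of a right-invariant metric. We prove in Theorem \ref{thm_main} that a chain control set $E\subset G/H$ is compact and uniformly hyperbolic iff its center bundle vanishes iff
\begin{equation*}
  \fz_\phi\subset\fg_x\quad\mbox{for some }x\in E,
\end{equation*}
where $\fg_x$ is the isotropy algebra. The point $x$ is unique, and every point with this property occurs. We also add a fourth equivalent condition, which is absent from \cite{DK1}: the set $E$ contains a periodic trajectory, and the Floquet exponents of the periodic trajectories in $E$ are bounded away from zero. It is not enough that they are all nonzero (Example \ref{ex_gap}). Theorem \ref{thm_actions} covers smooth actions that need not be transitive, and hence all smooth control-affine systems on compact manifolds whose vector fields generate a finite-dimensional Lie algebra. There, every hyperbolic chain control set lies in a single orbit, and hyperbolicity is equivalent to the Floquet condition together with the condition that no control has two trajectories in $E$. No accessibility assumption is made anywhere.

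In this generality we have no list of the chain control sets to start from. We therefore continue periodic trajectories along segments of controls to obtain the algebraic condition, and for the converse we construct the hyperbolic set directly. Several ideas come from earlier work. The passage from eigenvalue gaps to domination in Lemma \ref{lem_bilinear} is the argument of Kassel and Potrie \cite{KPo} for locally constant cocycles, which rests on a theorem of Benoist \cite{Ben}. It does not apply directly to the linearized control flow, and the implication fails for general cocycles (see \cite[Sec.~2.4]{KPo}). Our Floquet spectrum is a continuous-time version of the joint spectrum of Breuillard and Sert \cite{BSe}, and the block reductions are modeled on \cite{SMS}. Realizing chains by trajectories with a larger control range is a device of Colonius and Kliemann \cite{CKl}. Finally, Kawan \cite{Kaw} proved that the lift of a hyperbolic chain control set is a graph over the controls, assuming a compact state space, an isolated lift, the rank condition and a local controllability condition. Proposition \ref{prop_graph} follows his continuation argument and removes these assumptions.

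Section \ref{sec_control} contains what we need about control systems and linear cocycles, and Section \ref{sec_lie} the Lie theory. In Section \ref{sec_reductions} we define $\fz_\phi$ and prove a hyperbolicity criterion for reduced cocycles. The two theorems, the comparison with flag manifolds and the examples are in Section \ref{sec_hyperbolic}.

Our notation is as follows. Manifolds are connected, and vector fields and actions are smooth. For an invertible linear map $g$ of a Euclidean space, $\ell(g)$ is the vector of logarithms of the moduli of its eigenvalues and $s(g)$ the vector of logarithms of its singular values, both in decreasing order. If $G$ acts on $M$, then $X(x)$ is the value at $x$ of the vector field induced by $X\in\fg$.

\section{Control Systems and Linear Cocycles}\label{sec_control}

The general reference for this section is \cite{CKl}.

\subsection{Control-Affine Systems}

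Let $U\subset\R^m$ be compact and convex with $0\in U$. The set $\UC$ of measurable functions $\R\to U$ is compact and metrizable in the weak$^*$-topology, and the shift $\theta_tu=u(\cdot+t)$ is a continuous flow on it. Controls that agree on $[-R,R]$ become uniformly close as $R\to\infty$. In particular, periodic controls are dense. The homotopy $(s,u)\mapsto su$ contracts $\UC$. Hence continuous maps on $\UC$ lift through coverings and principal bundles, with a prescribed value at $u=0$.

On a Riemannian manifold $M$, consider a system
\begin{equation}\label{eq_cas}
  \dot x(t)=f_0(x(t))+\sum_{i=1}^mu_i(t)f_i(x(t)),\quad u\in\UC,
\end{equation}
whose solutions $\varphi(t,x,u)=\varphi_{t,u}(x)$ exist for all $t\in\R$. Trajectories are always defined on all of $\R$. The \emph{control flow} $\phi_t(u,x)=(\theta_tu,\varphi(t,x,u))$ is continuous. An \emph{$(\ep,\tau)$-chain} from $x_0$ to $x_n$ consists of points $x_i$, controls $u_i$ and times $t_i\geq\tau$ with $d(\varphi(t_i,x_i,u_i),x_{i+1})<\ep$ for $0\le i<n$. A \emph{chain control set} is a nonempty set $E\subset M$ that is maximal with the following two properties:
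\begin{enumerate}
\item[(A)] Each point of $E$ lies on a trajectory contained in $E$.
\item[(B)] There are $(\ep,\tau)$-chains from each point of $E$ to each point of $E$, for all $\ep,\tau>0$.
\end{enumerate}
Distinct chain control sets are disjoint, and every equilibrium lies in one. The \emph{lift} of $E$ is $\EC=\{(u,x):\varphi(\R,x,u)\subset E\}$, and its fibers are $E(u)=\{x:(u,x)\in\EC\}$.

We call $E$ \emph{(uniformly) hyperbolic} if it is compact and there is a continuous invariant splitting $T_xM=E^-_{u,x}\oplus E^+_{u,x}$ over $\EC$ such that, for some $C,\delta>0$,
\begin{equation*}
  \|(\rmd\varphi_{t,u})_x|_{E^-_{u,x}}\|\leq C\rme^{-\delta t},\qquad
  \|(\rmd\varphi_{-t,u})_x|_{E^+_{u,x}}\|\leq C\rme^{-\delta t}\qquad(t\geq0).
\end{equation*}
If $\phi_T(u,x)=(u,x)$ with $T>0$, we speak of a \emph{$T$-periodic trajectory}. This includes equilibria for constant controls. Its \emph{Floquet exponents} are the entries of $\ell((\rmd\varphi_{T,u})_x)/T$.

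\begin{definition}
A chain control set $E$ has a \emph{Floquet gap} if it contains a periodic trajectory and there is $\delta>0$ such that no periodic trajectory in $E$ has a Floquet exponent in $(-\delta,\delta)$.
\end{definition}

An \emph{invariant section} is a continuous map $\sigma:\UC\to M$ with $\sigma(\theta_tu)=\varphi(t,\sigma(u),u)$.

\begin{lemma}\label{lem_slide}
Let $E$ be a chain control set.
\begin{enumerate}
\item[(i)] Let $y_s:\R\to M$, $s\in[0,1]$, be trajectories that depend continuously on $s$, uniformly in time. If $y_0$ lies in $E$, then all $y_s$ do.
\item[(ii)] If $\sigma$ is an invariant section with $\sigma(0)\in E$, then its graph lies in $\EC$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $0=s_0\leq\cdots\leq s_n=s$ such that consecutive $y_{s_i}$ are uniformly $\ep$-close. The points $y_{s_i}(t-(n-i)\tau)$ form an $(\ep,\tau)$-chain from a point of $E$ to $y_s(t)$. The points $y_{s_{n-i}}(t+i\tau)$ form one from $y_s(t)$ to a point of $E$. Thus adding all $y_s$ to $E$ preserves (A) and (B), and (i) follows from maximality. For (ii), take $y_s(t)=\sigma(s\theta_tu)$ and use that $(s,u)\mapsto\sigma(su)$ is uniformly continuous.
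\end{proof}

\begin{proposition}\label{prop_graph}
The lift of a hyperbolic chain control set $E$ of \eqref{eq_cas} is the graph of an invariant section. In particular, $E$ has a Floquet gap.
\end{proposition}

\begin{proof}
\emph{Step 1.} We claim that there are $r,\eta>0$ with the following property. If $(u,x)\in\EC$, $v\in\UC$ and $\|u-v\|_\infty\leq\eta$, then exactly one point $y=F(u,x,v)$ satisfies
\begin{equation}\label{eq_shadow}
  d(\varphi(n,y,v),\varphi(n,x,u))\leq r\quad\mbox{for all }n\in\Z,
\end{equation}
and $(v,y)\in\EC$. In exponential charts at the points $\varphi(n,x,u)$, the trajectories for $v$ are the solutions of
\begin{equation*}
  \xi_{n+1}-A_n\xi_n=R_n(\xi_n,v),
\end{equation*}
where the $A_n$ are the derivatives of the time-one maps along $(u,x)$. By hyperbolicity, the left-hand side defines an operator on bounded sequences whose inverse is bounded independently of $(u,x)$. We have $R_n(0,u)=0$, and $R_n$ is uniformly Lipschitz in $v\in L^\infty$. Its Lipschitz constant in $\xi_n$ on the $r$-ball tends to zero uniformly as $r,\eta\to0$. Choosing first $r$ and then $\eta$ small, we obtain from the contraction principle a unique solution with $\sup_n|\xi_n|\leq r$, which is Lipschitz in $v$. Lemma \ref{lem_slide}(i), applied along the segment from $u$ to $v$, gives $(v,y)\in\EC$.

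\emph{Step 2.} Condition \eqref{eq_shadow} is symmetric, so $F(u,\cdot,v)$ is a bijection $E(u)\to E(v)$. It is also closed, so $F$ is continuous for the weak$^*$-topology. Moving from $u$ to $0$ in a fixed number of equal steps, we obtain a homeomorphism $\EC\to\UC\times E(0)$ over $\UC$. For $x\in E(0)$, the vector $(\rmd\varphi_{t,0})_xf_0(x)=f_0(\varphi(t,x,0))$ is bounded for $t\in\R$, and hence zero. So $E(0)$ consists of equilibria, which by Step 1 are more than $r$ apart. Therefore $\EC$ is a disjoint union of finitely many continuous graphs $\Gamma_1,\ldots,\Gamma_q$ over $\UC$. Let $(0,x_i)\in\Gamma_i$.

\emph{Step 3.} Suppose that $q\geq2$. Choose $\rho>0$ such that the closed $2\rho$-neighborhood of $\Gamma_1$ in $\UC\times M$ is compact and misses the other graphs. For each $n$, follow a $(1/n,n)$-chain from $x_1$ to $x_2$, rest at $x_2$ for time $n$ with control $0$, and return to $x_1$ by another such chain. Before and afterwards, rest at $x_1$ with control $0$. This defines a control $u_n$ and a piecewise trajectory $y_n$ whose jumps are smaller than $1/n$ and at least time $n$ apart. The curve $(\theta_tu_n,y_n(t))$ tends to $(0,x_1)$ as $t\to-\infty$, and for large $n$ it passes close to $(0,x_2)$. After a time shift, the distance from $(u_n,y_n(0))$ to $\Gamma_1$ thus lies in $[\rho,2\rho]$. Along a subsequence, these points converge to some $(u,y)\notin\EC$, and $y_n\to\varphi(\cdot,y,u)$ locally uniformly.

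Fix $t\in\R$ and $\ep,\tau>0$, and let $n$ be large. One of the intervals $[t-4\tau,t-3\tau]$ and $[t-2\tau,t-\tau]$ contains no jump of $y_n$. Follow $y_n$ from the remote past to the right end of this interval, jump to the limit trajectory, and follow it until time $t$. This is an $(\ep,\tau)$-chain from $x_1$ to $\varphi(t,y,u)$. A chain back to $x_1$ is constructed symmetrically. By maximality $(u,y)\in\EC$, a contradiction.

So $q=1$. The set $E$ contains the equilibrium $x_1$, and hyperbolicity bounds the Floquet exponents away from zero.
\end{proof}

\subsection{Linear Cocycles}

A \emph{cocycle} is a continuous map $c$ from $\R\times\UC$ to a Lie group with $c(t+s,u)=c(s,\theta_tu)c(t,u)$. For a linear cocycle $\Psi_{t,u}\in\Gl(V)$, hyperbolicity and the Floquet exponents of periodic controls are defined as above. We call $\Psi$ \emph{dominated} if there is a continuous invariant splitting $V=V_1(u)\oplus V_2(u)$ with $\dim V_1(u)=1$ such that $\|\Psi_{t,u}|_{V_2(u)}\|/\|\Psi_{t,u}|_{V_1(u)}\|$ decays exponentially as $t\to\infty$, uniformly in $u$. We use the following known facts.
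\begin{enumerate}
\item[(L1)] Hyperbolicity, uniform contraction and domination persist under uniformly small perturbations of the time-one map. Hence a block triangular cocycle with hyperbolic diagonal blocks is hyperbolic, since a constant conjugation makes the other blocks small.
\item[(L2)] If a cocycle of affine maps has a hyperbolic linear part, then each $u$ has exactly one bounded orbit, and its initial value is continuous in $u$. It is given by the uniformly convergent variation of constants series.
\item[(L3)] If $(s_1-s_2)(\Psi_{t,u})\geq\delta t-C$ for some $\delta,C>0$ and all $t\geq0$, $u\in\UC$, then $\Psi$ is dominated (Bochi and Gourmelon \cite{BGo}).
\item[(L4)] A block triangular cocycle and its block diagonal part have the same Lyapunov exponents, with multiplicities, for each ergodic measure (cf.~\cite{FKi}).
\item[(L5)] If the top Lyapunov exponent of every ergodic measure is at most $-\delta<0$, then $\Psi$ is uniformly contracting (cf.~\cite{SSt}).
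\item[(L6)] If a semigroup $\Gamma\subset\Gl(V)$ has reductive Zariski closure, then there are a finite set $F\subset\Gamma$ and $C>0$ with $\min_{f\in F}|s(\gamma)-\ell(f\gamma)|\leq C$ for all $\gamma\in\Gamma$ (Benoist \cite{Ben}, see \cite[Fact 2.11]{KPo}).
\end{enumerate}

A \emph{closing sequence} for $u\in\UC$ is a sequence of $T_n$-periodic controls $v_n$ such that $v_n=u$ on $[0,n]$ and $T_n-n$ is nonnegative and bounded.

\begin{lemma}\label{lem_bilinear}
Let $\Psi$ be the cocycle of a bilinear system $\dot x=(A_0+\sum_iu_i(t)A_i)x$.
\begin{enumerate}
\item[(i)] If $(\ell_1-\ell_2)(\Psi_{T,u})\geq\delta T$ for some $\delta>0$ and all $T>0$, $u\in\UC$, then $\Psi$ is dominated.
\item[(ii)] Let $\nu$ be an ergodic measure on $\UC$. Then $\nu$-almost every $u$ has a closing sequence with $\lim_n\ell(\Psi_{T_n,v_n})/T_n=\lim_ns(\Psi_{n,u})/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
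Put the matrices $\Psi_{t,u}$, $t>0$, simultaneously into block triangular form with irreducible diagonal blocks. Let $\Psi'$ be the block diagonal part, which has the same eigenvalues. By concatenation of controls, the $\Psi'_{t,u}$ with $t>0$ form a semigroup. It acts completely reducibly, so its Zariski closure is reductive. By (L6) there is $C>0$ such that for all $t>0$ and $u\in\UC$ we can find $T\in[t,t+C]$ and a $T$-periodic control $v$, equal to $u$ on $[0,t]$, with
\begin{equation*}
  |s(\Psi'_{t,u})-\ell(\Psi_{T,v})|\leq C.
\end{equation*}
Together with (L4), this gives (ii). Under the hypothesis of (i), this estimate and (L3) show that $\Psi'$ is dominated. Since $\Psi'$ is a limit of constant conjugates of $\Psi$, (L1) gives (i).
\end{proof}

\section{Lie Theory}\label{sec_lie}

For the standard facts in this section, see Borel \cite{Bor}, Mostow \cite{Mos}, and Benoist and Quint \cite{BQu}.

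\subsection{Algebraic Groups}

Let $J$ be the identity component of a real linear algebraic group. A \emph{Cartan subspace} is a subalgebra $\fa$ of its Lie algebra that is maximal among the abelian subalgebras of $\R$-diagonalizable elements. All Cartan subspaces are conjugate. There is a Levi decomposition $J=L\ltimes N$, where $N$ is the unipotent radical, $L$ is reductive and $\fa\subset\fl$. The \emph{roots of $J$} are the nonzero weights of $\fa$ in $\fl$. Every nonzero element of a root space $\fl_\alpha$ belongs to an $\mathfrak{sl}_2$-triple in $\fl_\alpha\times\fa\times\fl_{-\alpha}$.

Fix a Weyl chamber $\fa^+$. The hyperbolic part in the real Jordan decomposition of $g\in J$ is conjugate to $\exp\lambda(g)$ for a unique $\lambda(g)\in\cl\fa^+$. The \emph{Jordan projection} $\lambda$ is continuous and factors through $L=J/N$. Choose a Cartan involution of $L$ that equals $-1$ on $\fa$, and let $K$ be the associated maximal compact subgroup. The \emph{Cartan projection} $\kappa:L\to\cl\fa^+$ is defined by $g\in K\exp(\kappa(g))K$. It satisfies $\kappa(g^n)/n\to\lambda(g)$, and it changes by a bounded amount when $g$ is multiplied on either side by elements of a compact set.

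Let $\mu$ run through the weights of $\fa$ in an algebraic representation $\pi$. Then the entries of $\ell(\pi(g))$ are the numbers $\mu(\lambda(g))$. For $g\in L$ and a suitable inner product, the entries of $s(\pi(g))$ are the numbers $\mu(\kappa(g))$.

\subsection{Homogeneous Spaces}\label{subsec_hom}

From now on, $G$ is a connected Lie group and $X_0\in\fg$ is fixed. Let $\widehat G$ be the identity component of the Zariski closure of $\Ad(G)$ in $\Gl(\fg)$. It consists of automorphisms of $\fg$. By results of Chevalley (see \cite[\S7]{Bor}), its Lie algebra satisfies $[\widehat\fg,\widehat\fg]=\ad[\fg,\fg]$, this ideal is algebraic, and so is its sum with any algebraic subalgebra.

Let $D\in\widehat\fg$ be the hyperbolic part of $\ad X_0$. Thus $\ker D$ is the sum of the real generalized eigenspaces of $\ad X_0$ for the eigenvalues in $i\R$, and it contains $X_0$. Choose a Cartan subspace $\fa$ of $\widehat\fg$, a chamber with $D\in\cl\fa^+$, and a Levi decomposition $\widehat G=L\ltimes N$ with $\fa\subset\fl$. We write $\Pi$, $\Pi^+$ and $\Sigma$ for the roots, positive roots and simple roots of $\widehat G$. The symbols $\lambda$ and $\kappa$ refer to these choices, and $\lambda(g):=\lambda(\Ad g)$ for $g\in G$.

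An inner product on $\fg$ defines a right-invariant Riemannian metric on $G$. For a closed subgroup $H$, the \emph{quotient metric} on $M=G/H$ is the one that makes $G\to M$ a Riemannian submersion. It is complete, and
\begin{equation}\label{eq_metric}
  d(x,y)=\inf\{d(g,1):gx=y\}.
\end{equation}
The norm on $T_xM$ is the quotient norm of $\fg/\fg_x$. Hence
\begin{equation}\label{eq_bounds}
  |X(x)|\leq|X|,\qquad\|(\rmd g)_x\|\leq\|\Ad g\|\qquad(X\in\fg,\ g\in G,\ x\in M).
\end{equation}
If $M$ is compact, the chain control sets do not depend on the choice of a metric.

\begin{lemma}\label{lem_isotropy}
Let $\fh\subset\fg$ be a subalgebra containing $\ker D$, and let $\widehat H$ be its stabilizer in $\widehat G$.
\begin{enumerate}
\item[(i)] $\fh$ is its own normalizer. In particular, the connected subgroup with Lie algebra $\fh$ is closed.
\item[(ii)] $\ad$ induces an isomorphism of $\widehat H$-modules $\fg/\fh\to\widehat\fg/\widehat\fh$. Moreover, $\widehat\fh$ contains the centralizer of $D$ in $\widehat\fg$, and hence $\fa$.
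\item[(iii)] If $H\subset G$ is a closed subgroup with Lie algebra $\fh$, then $\Ad$ induces a covering $p:G/H\to\widehat G/\widehat H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $\ad X_0$ and $D$ preserve $\fh$ and are invertible on $\fg/\fh$. If $Y$ normalizes $\fh$, then $[X_0,Y]\in\fh$, so $Y\in\fh$. This proves (i) and the injectivity in (ii). Invertibility also gives $\fg=\fh+[\fg,\fg]$. Hence the algebraic subalgebra $\widehat\fh+\ad[\fg,\fg]$ contains $\ad\fg$ and equals $\widehat\fg$. This is the surjectivity. It follows that $D$ is invertible on $\widehat\fg/\widehat\fh$, which completes (ii). Since $\Ad(G)$ is normal in $\widehat G$, the set $\Ad(G)\widehat H$ is a subgroup. It is open by (ii), so it equals $\widehat G$. Thus $p$ is an equivariant local diffeomorphism between homogeneous spaces of $G$, and therefore a covering.
\end{proof}

\section{Reductions of the Control Flow}\label{sec_reductions}

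Put $X(u)=X_0+\sum_{i=1}^mu_iX_i$ with $X_i\in\fg$, and regard $\fg$ as the space of right-invariant vector fields. Let $\psi_{t,u}$ be the solution of
\begin{equation}\label{eq_ris}
  \dot g(t)=X(u(t))(g(t)),\qquad g(0)=1,\quad u\in\UC.
\end{equation}
It is a $G$-valued cocycle, and $\overline\psi_{t,u}$ denotes the image of $\Ad\psi_{t,u}$ in $L$. If $G$ acts on $M$, the \emph{induced system} is the system \eqref{eq_cas} with $\varphi(t,x,u)=\psi_{t,u}x$.

We also need the \emph{$\ep$-enlarged system}, in which $X(u(t))$ is replaced by $X(u(t))+\ep w(t)$. Here $w$ belongs to the set $\VC$ of measurable functions with values in the closed unit ball of $\fg$. This is again a right-invariant system with drift $X_0$, and its control space is $\UC\times\VC$.

\subsection{The Floquet Spectrum}

Let $\fg=\bigoplus_\mu\fg_\mu$ be the decomposition into weight spaces of $\fa$.

\begin{definition}
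The \emph{Floquet spectrum} of \eqref{eq_ris} is
\begin{equation*}
  \Lambda:=\cl\left\{\lambda(\psi_{T,u})/T\ :\ T>0,\ u\in\UC\right\}\subset\cl\fa^+.
\end{equation*}
We denote by $\fz_\phi$ the subalgebra generated by the spaces $\fg_\mu$ with $0\in\mu(\Lambda)$, and by $Z_\phi\subset G$ the corresponding connected subgroup.
\end{definition}

In this definition one may take $u$ to be $T$-periodic. The set $\Lambda$ is compact, because $\|\Ad\psi_{T,u}^{\pm1}\|\leq\rme^{CT}$. Taking $u=0$ shows that $D\in\Lambda$. Hence $X_0\in\ker D\subset\fz_\phi$, and $Z_\phi$ is closed by Lemma \ref{lem_isotropy}. Put
\begin{equation*}
  \Theta_\Lambda:=\{\alpha\in\Sigma\ :\ 0\in\alpha(\Lambda)\},
\end{equation*}
and let $\langle\Theta_\Lambda\rangle$ be the set of roots in its span. The roots in $\Pi^+\backslash\langle\Theta_\Lambda\rangle$ have a positive lower bound on $\Lambda$. With $\fl_0$ the centralizer of $\fa$ in $\fl$, we have $\fl=\fl^-\oplus\fl_\phi\oplus\fl^+$, where
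\begin{equation*}
  \fl_\phi:=\fl_0\oplus\sum_{\alpha\in\langle\Theta_\Lambda\rangle}\fl_\alpha,\qquad
  \fl^\pm:=\sum_{\alpha\in\Pi^+\backslash\langle\Theta_\Lambda\rangle}\fl_{\pm\alpha}.
\end{equation*}
The algebra $\fl_\phi$ is generated by $\fl_0$ and the $\fl_{\pm\alpha}$ with $\alpha\in\Theta_\Lambda$. The connected group $L_\phi$ with this Lie algebra is reductive, with Cartan subspace $\fa$ and simple roots $\Theta_\Lambda$. We write $\lambda_\phi$, $\kappa_\phi$ and $\WC_\phi$ for its Jordan projection, Cartan projection and Weyl group.

\begin{lemma}\label{lem_beta}
The projection $G\to L$ restricts to a homomorphism $Z_\phi\to L_\phi$. Its derivative has a solvable kernel and an image containing $[\fl_\phi,\fl_\phi]$.
\end{lemma}

\begin{proof}
The derivative $q:\fg\to\fl$ of the projection is $\fa$-equivariant. Its kernel $\ad^{-1}(\fn)$ is solvable, and its image contains $[\fl,\fl]$. A root that vanishes somewhere on $\Lambda$ belongs to $\langle\Theta_\Lambda\rangle$, so $q(\fz_\phi)\subset\fl_\phi$. On the other hand, $q(\fz_\phi)$ contains $\fl_0\cap[\fl,\fl]$ and the $\fl_{\pm\alpha}$ with $\alpha\in\Theta_\Lambda$. These spaces generate $\fl_\phi\cap[\fl,\fl]$.
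\end{proof}

\begin{lemma}\label{lem_closing}
Let $\nu$ be an ergodic measure on $\UC$. Then $\nu$-almost every $u$ has a closing sequence with $\lim_n\lambda(\psi_{T_n,v_n})/T_n=\lim_n\kappa(\overline\psi_{n,u})/n$.
\end{lemma}

\begin{proof}
Choose finitely many irreducible algebraic representations $\pi_i$ of $L$ whose highest weights $\chi_i$ span $\fa^*$. Choose $C>0$ with $\|\pi_i(\overline\psi_{t,u})^{\pm1}\|\leq\rme^{Ct}$ for $t\geq0$. Apply Lemma \ref{lem_bilinear}(ii) to the cocycle $\bigoplus_i\rme^{3iCt}\pi_i(\overline\psi_{t,u})$. The exponents of different summands lie in disjoint intervals, so the conclusion holds for each summand with one and the same closing sequence. It remains to note that $\ell_1\circ\pi_i=\chi_i\circ\lambda$ and $s_1\circ\pi_i=\chi_i\circ\kappa$.
\end{proof}

\subsection{Block Reductions}

A \emph{block reduction} is an $L_\phi$-valued cocycle of the form
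\begin{equation*}
  z(t,u)=k(\theta_tu)^{-1}\overline\psi_{t,u}k(u),
\end{equation*}
where $k:\UC\to L$ is continuous and $k(0)=1$. We use the same term for the enlarged systems, keeping the group $L_\phi$ of the original system.

\begin{proposition}\label{prop_block}
For small $\ep>0$, the $\ep$-enlarged system has a block reduction. Every block reduction $z$ of the original system uniformly contracts $\fl^-$ and uniformly expands $\fl^+$. Moreover,
\begin{equation}\label{eq_proj}
  \kappa_\phi(z(t,u))=\kappa(\overline\psi_{t,u})+O(1),\qquad\lambda_\phi(z(T,v))=\lambda(\psi_{T,v})
\end{equation}
for all $t\geq0$, $u\in\UC$ and all $T$-periodic $v\in\UC$.
\end{proposition}

\begin{proof}
If $\Theta_\Lambda=\Sigma$, then $L_\phi=L$ and all claims are clear. So let $\Theta_\Lambda\neq\Sigma$.

\emph{Step 1.} Let $v_0$ span the top exterior power of $\fl^+$ inside $\bigwedge\fl$. Let $\chi$ be its weight and $V$ the $L$-module it generates. The stabilizer of $\R v_0$ in $\fl$ is $\fl_\phi\oplus\fl^+$. Hence $V=\R v_0\oplus V'$ with $V'=\fl^-V$, and each weight of $V'$ is $\chi$ minus a nonempty sum of roots from $\Pi^+\backslash\langle\Theta_\Lambda\rangle$. Let $P_0$ be the projection onto $\R v_0$ along $V'$.

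The stabilizer of $P_0$ under conjugation has Lie algebra $\fl_\phi$. Indeed, this algebra is $\fa$-invariant and lies between $\fl_\phi$ and $\fl_\phi\oplus\fl^+$. If $(e,h,f)$ is an $\mathfrak{sl}_2$-triple with $e\in\fl_\alpha\subset\fl^+$ and $f\in\fl_{-\alpha}$, then $ev_0=0$ and $0\neq fv_0\in V'$. So $efv_0=hv_0$ is a nonzero multiple of $v_0$, and $e$ does not preserve $V'$. Moreover, the orbit $L\cdot P_0$ is closed, because $L=K\exp(\fl^+)L_\phi$ and orbits of unipotent groups are closed.

\emph{Step 2.} By the description of the weights, the action of $\overline\psi$ on $V$ satisfies the hypothesis of Lemma \ref{lem_bilinear}(i). So it is dominated, and by (L1) the same holds for the $\ep$-enlarged system if $\ep$ is small. In this step, $u$ denotes a control of that system. Let $P(u)$ be the projection onto $V_1(u)$ along $V_2(u)$.

If $u$ is $T$-periodic, then the largest eigenvalue of the hyperbolic part of $\overline\psi_{T,u}$ on $V$ is simple, and $P(u)$ is its spectral projection. That hyperbolic part is conjugate to an element of $\exp(\cl\fa^+)$, so $P(u)\in L\cdot P_0$. For $u=0$ it equals $\exp(TD)$, so $P(0)=P_0$. By density of the periodic controls, $P$ takes all its values in the closed orbit $L\cdot P_0$. Lift it to a continuous map $k$ into $L$ with $k(0)=1$. The resulting cocycle $z$ stabilizes $P_0$. Since $z(0,u)=1$, it takes values in $L_\phi$.

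\emph{Step 3.} Now let $z$ be any block reduction of the original system, and put $P'(u)=k(u)\cdot P_0$. For $T$-periodic $u$, this projection commutes with $\overline\psi_{T,u}$, and hence with $P(u)$. Two commuting projections of rank one are equal or have product zero. So the continuous function $\tr(P'P)$ takes only the values $0$ and $1$ on the connected space $\UC$. It equals $1$ at $u=0$. Therefore $P'=P$ on periodic controls, and hence everywhere.

Domination now says that $z$ uniformly contracts $\mathrm{Hom}(\R v_0,V')$. The action on $v_0$ embeds $\fl^-$ equivariantly in this space. So $\fl^-$ is uniformly contracted, and its dual $\fl^+$ is uniformly expanded. For large $t$, uniformly in $u$, all roots in $\Pi^+\backslash\langle\Theta_\Lambda\rangle$ are therefore positive on $\kappa_\phi(z(t,u))$. This means $\kappa_\phi(z(t,u))=\kappa(z(t,u))$. Since $k(\UC)$ is compact, the first formula in \eqref{eq_proj} follows. The second is obtained from it by taking $t=nT$ and letting $n\to\infty$.
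\end{proof}

The next proposition turns information on periodic controls into uniform estimates. The representation need not be algebraic, which will be essential for non-transitive actions.

\begin{proposition}\label{prop_criterion}
Let $B$ be a connected Lie group and $\beta:B\to L_\phi$ a homomorphism whose derivative has a solvable kernel and an image containing $[\fl_\phi,\fl_\phi]$. Let $c$ be a $B$-valued cocycle such that $\beta\circ c$ is a block reduction, and let $\pi:B\to\Gl(V)$ be a finite-dimensional real representation. If the Floquet exponents of $\pi\circ c$ avoid an interval $(-\delta,\delta)$, then $\pi\circ c$ is hyperbolic.
\end{proposition}

\begin{proof}
By (L1) we may assume that $\pi$ is irreducible. We show that $\pi\circ c$ is then uniformly contracting or uniformly expanding.

\emph{Step 1.} We compute singular values. Let $\fs\ltimes\fr$ be a Levi decomposition of the Lie algebra of $B$, and write $B=SR$ accordingly. The derivative of $\beta$ identifies $\fs$ with $[\fl_\phi,\fl_\phi]$ and maps $\fr$ into the center of $\fl_\phi$. Write $\fa=\fa'\oplus\fa''$, where $\fa'=\fa\cap[\fl_\phi,\fl_\phi]$ and $\fa''$ is central in $\fl_\phi$. Let $\Omega$ be the set of weights of $\fa'$ in $V$, extended by zero on $\fa''$. It is $\WC_\phi$-invariant, and $\sum_{w\in\WC_\phi}w\mu=0$ for each $\mu\in\Omega$. The homomorphism
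\begin{equation*}
  j:B\to\R,\qquad j(b)=\frac{\log|\det\pi(b)|}{\dim V},
\end{equation*}
vanishes on $S$. By irreducibility, $\pi(R)$ is central in $\pi(B)$, and by Schur's lemma it lies in a field isomorphic to $\R$ or $\mathbb{C}$. So the maps $\rme^{-j(r)}\pi(r)$, $r\in R$, lie in a compact group. Multiplication by $\beta(r)$ changes $\kappa_\phi$ only by an element of $\fa''$. Using the Cartan decomposition of the linear semisimple group $\pi(S)$, we find that the entries of $s(\pi(b))$ are
\begin{equation}\label{eq_sing}
  \mu(\kappa_\phi(\beta(b)))+j(b)+O(1),\qquad\mu\in\Omega.
\end{equation}
Applying this to powers and using \eqref{eq_proj}, we see that the Floquet exponents for a $T$-periodic control $u$ are the numbers
\begin{equation*}
  f_\mu(T,u)=\frac1T\Bigl(\mu(\lambda(\psi_{T,u}))+j(c(T,u))\Bigr),\qquad\mu\in\Omega.
\end{equation*}

\emph{Step 2.} We show that all these numbers have the same sign. The function $s\mapsto f_\mu(T,su)$ is continuous and never zero, and $f_\mu(T,0)$ does not depend on $T$. So the sign of $f_\mu$ depends only on $\mu$. Let $r_\alpha$ be the reflection of a root $\alpha\in\Theta_\Lambda$. The difference $f_\mu-f_{r_\alpha\mu}$ is a fixed multiple of $\alpha(\lambda(\psi_{T,u}))/T$, which takes arbitrarily small values by the definition of $\Theta_\Lambda$. Both functions avoid $(-\delta,\delta)$, so their signs agree. Hence the sign is constant on each $\WC_\phi$-orbit in $\Omega$. The average of $f_{w\mu}(T,u)$ over $w\in\WC_\phi$ is $j(c(T,u))/T$, which does not depend on $\mu$. So all orbits have the same sign. After passing to the dual representation if necessary, we have $f_\mu\leq-\delta$ for all $\mu$.

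\emph{Step 3.} Let $\nu$ be ergodic. Take a $\nu$-typical $u$ and a closing sequence as in Lemma \ref{lem_closing}. The function $j(c(1,\cdot))$ is uniformly continuous, and $\theta_iv_n$ is close to $\theta_iu$ whenever $i$ and $n-i$ are large. Summing over $i$ gives $j(c(T_n,v_n))=j(c(n,u))+o(n)$. By \eqref{eq_sing} and \eqref{eq_proj}, the top Lyapunov exponent of $\nu$ equals
\begin{equation*}
  \lim_{n\to\infty}\frac1n\Bigl(\max_{\mu\in\Omega}\mu(\kappa(\overline\psi_{n,u}))+j(c(n,u))\Bigr)
  =\lim_{n\to\infty}\max_{\mu\in\Omega}f_\mu(T_n,v_n)\leq-\delta.
\end{equation*}
Now (L5) completes the proof.
\end{proof}

\section{Induced Systems and Their Hyperbolic Chain Control Sets}\label{sec_hyperbolic}

We first show that a Floquet gap produces a fixed point of $Z_\phi$, and then that a fixed point in a homogeneous space produces a hyperbolic chain control set. Since $X_0\in\fz_\phi$, every fixed point of $Z_\phi$ is an equilibrium for $u=0$.

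\begin{proposition}\label{prop_necessary}
Let $G$ act on a Riemannian manifold $M$, not necessarily transitively. A chain control set $E$ with a Floquet gap contains a point $o$ with $\fz_\phi\subset\fg_o$.
\end{proposition}

\begin{proof}
Let $\delta$ be the constant of the gap.

\emph{Step 1.} Let $(u,x)\in\EC$ be $T$-periodic, and let $v$ be another $T$-periodic control. Put $u_s=(1-s)u+sv$ and $g_s=\psi_{T,u_s}$, which depends smoothly on $s$. Give the orbit $O=Gx$ the manifold structure and the quotient metric of a homogeneous space. We claim that there is a path $x_s\in O$, $s\in[0,1]$, with $x_0=x$, $g_sx_s=x_s$ and $(u_s,x_s)\in\EC$.

Let $A_s$ be the derivative of $g_s:O\to O$ at $x_s$. Its eigenvalues are among those of the derivative on $M$. By the implicit function theorem, $x_s$ can be continued as long as $1$ is not an eigenvalue of $A_s$, and
\begin{equation*}
  \dot x_s=(I-A_s)^{-1}\xi_s(x_s),\qquad\xi_s=\dot g_sg_s^{-1}\in\fg.
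\end{equation*}
By Lemma \ref{lem_slide}(i), the periodic trajectories so obtained lie in $E$. So the eigenvalues of $A_s$ have distance at least $1-\rme^{-\delta T}$ from $1$, and $|\det(I-A_s)|$ is bounded below. By \eqref{eq_bounds}, $\|A_s\|$ and $|\xi_s(x_s)|$ are bounded above. Hence $\dot x_s$ is bounded. As $O$ is complete, the path extends continuously to the right end of its maximal interval. The limit trajectory again lies in $E$ by Lemma \ref{lem_slide}(i), so the implicit function theorem applies there too. This proves the claim.

\emph{Step 2.} Apply Step 1 to some periodic trajectory in $E$ and to $v=0$. We get $o\in E$ with $\exp(TX_0)o=o$. The derivative of $\exp(TX_0)$ at $o$ fixes $X_0(o)$, so $X_0(o)=0$. Moreover, $\ad X_0$ has no eigenvalue in $i\R$ on $\fg/\fg_o$. Thus $\fh:=\fg_o$ contains $\ker D$, and Lemma \ref{lem_isotropy} applies.

Let $J$ be the identity component of $\widehat H$, for which $\fa$ is a Cartan subspace. A Levi factor of $J$ meets $N$ trivially, so the set $\Pi_J$ of roots of $J$ is contained in $\Pi$. Let $\lambda_J$ be the Jordan projection of $J$ for the positive system $\Pi_J\cap\Pi^+$. Let $\Omega$ be the set of weights of $\fa$ in $\fg/\fh\cong\widehat\fg/\widehat\fh$.

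\emph{Step 3.} Let $T>0$ be arbitrary and $u$ a $T$-periodic control. Step 1, started at $(0,o)$, gives $T$-periodic points $(su,x_s)\in\EC$. Write $x_s=b_so$ with a path $b_s\in G$ starting at $1$. Then $h_s=\Ad(b_s^{-1}\psi_{T,su}b_s)$ is a path in $J$. The path $Y_s=\lambda_J(h_s)/T$ starts at $D$, and the Floquet gap gives
\begin{equation}\label{eq_gap}
  |\mu(Y_s)|\geq\delta\qquad(\mu\in\Omega,\ s\in[0,1]).
\end{equation}
We check that $Y_s\in\cl\fa^+$. Let $\alpha\in\Pi^+$. If $\alpha$ or $-\alpha$ is in $\Omega$, then $\alpha(Y_s)$ never vanishes. It is positive, since $\alpha(D)\geq0$. Otherwise $\widehat\fh$ contains $\fl_\alpha$ and $\fl_{-\alpha}$, and hence a corresponding copy of $\mathfrak{sl}_2$. This copy meets the unipotent radical of $\widehat\fh$ trivially. So $\alpha\in\Pi_J$, and again $\alpha(Y_s)\geq0$.

It follows that $Y_1=\lambda(\psi_{T,u})/T$. By \eqref{eq_gap}, no weight of $\fg/\fh$ vanishes anywhere on $\Lambda$. Therefore $\fg_\mu\subset\fh$ whenever $0\in\mu(\Lambda)$, and $\fz_\phi\subset\fh$.
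\end{proof}

\begin{proposition}\label{prop_sufficient}
Let $M$ be a homogeneous space of $G$ with the quotient metric, and let $o\in M$ satisfy $\fz_\phi\subset\fg_o$. Then the chain control set $E$ containing $o$ is hyperbolic, and its lift is the graph of an invariant section $\sigma$ with $\sigma(0)=o$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem_isotropy} to $\fh=\fg_o$. We construct the section for an enlarged system, and then use the extra controls to show that $E$ contains nothing else.

\emph{Step 1.} No weight of $\widehat\fg/\widehat\fh\cong\fg/\fh$ vanishes anywhere on $\Lambda$. So $\widehat\fh$ contains $\fl_0$ and the $\fl_{\pm\alpha}$ with $\alpha\in\Theta_\Lambda$, which gives $L_\phi\subset\widehat H$. Put $N_1=N$ and $N_{j+1}=[N,N_j]$, and consider the groups
\begin{equation*}
  H_0=\widehat G,\qquad H_j=\widehat HN_j\quad(j\geq1).
\end{equation*}
Then $H_r=\widehat H$ for some $r\geq1$. Each $\fh_j$ contains the centralizer of $D$ and is therefore its own normalizer, so $H_j$ is closed. The group $\widehat H$ acts on $V_j=\fh_j/\fh_{j+1}$, and $N\cap\widehat H$ acts trivially. For $j\geq1$, the unipotent algebraic group $N_j\cap\widehat H$ is connected, and so
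\begin{equation*}
  H_j/H_{j+1}\cong N_j/(N_j\cap\widehat H)N_{j+1}\cong V_j.
\end{equation*}
Under this identification $H_j$ acts by affine maps: $\widehat H$ acts linearly, and $N_j$ by translations.

Take a block reduction $z(t,(u,w))$ of an $\ep_0$-enlarged system. Its restriction to $w=0$ is a block reduction of the original system. By \eqref{eq_proj} and compactness of $\Lambda$, the Floquet exponents of this restriction on each $V_j$ are bounded away from zero. By Proposition \ref{prop_criterion} with $B=L_\phi$, it is hyperbolic on each $V_j$. Now $z(t,(u,\rho w))$ is a block reduction of the $\rho\ep_0$-enlarged system, and its time-one map converges uniformly to $z(1,(u,0))$ as $\rho\to0$. By (L1), we can fix $\ep>0$ and a block reduction $z$ of the $\ep$-enlarged system that is hyperbolic on each $V_j$, uniformly contracts $\fl^-$ and uniformly expands $\fl^+$. In Steps 2 and 3, the symbols $u$ and $\psi$ refer to this enlarged system.

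\emph{Step 2.} We construct continuous maps $k_j$ into $\widehat G$, for $1\leq j\leq r$, with $k_j(0)=1$ and
\begin{equation*}
  c_j(t,u):=k_j(\theta_tu)^{-1}\Ad(\psi_{t,u})k_j(u)\in z(t,u)(N\cap H_j).
\end{equation*}
For $k_1$ take the map defining $z$. Suppose that $k_j$ is given. Since $N\cap H_j=(N\cap\widehat H)N_j$, the cocycle $c_j$ acts on $H_j/H_{j+1}\cong V_j$ by affine maps with linear part $z$. By (L2), its bounded orbits define a continuous invariant section $\xi$. We have $\xi(0)=0$, because $c_j(t,0)=\rme^{t\ad X_0}\in\widehat H$. Lift $\xi$ to a continuous map $n$ into $N_j$ with $n(0)=1$, and put $k_{j+1}=k_jn$. Then $c_{j+1}$ fixes the origin of $V_j$, so it takes values in $H_{j+1}$. It is still congruent to $z$ modulo $N$, which completes the induction.

The cocycle $c_r$ takes values in $\widehat H$, so $u\mapsto k_r(u)\widehat H$ is an invariant section of $\widehat G/\widehat H$. Lift it through the covering $p$ to a map $\widetilde\sigma$ into $M$ with $\widetilde\sigma(0)=o$. By uniqueness of path lifting, $\widetilde\sigma$ is an invariant section. The linearization along its graph is conjugate to the action of $c_r$ on $\widehat\fg/\widehat\fh$. This action is block triangular, and its diagonal blocks are the actions of $z$ on the $V_j$. By (L1) it is hyperbolic.

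\emph{Step 3.} We claim that if $u$ has compact support and $\psi_{t,u}x=o$ for all large $|t|$, then $x=\widetilde\sigma(u)$. Put $y=k_r(u)^{-1}p(x)$, and let $y_j$ and $o_j$ be the images of $y$ and $p(o)$ in $\widehat G/H_j$. Since $\theta_tu\to0$, we have
\begin{equation}\label{eq_homoclinic}
  c_r(t,u)y_j\to o_j\qquad(t\to\pm\infty).
\end{equation}

We first show that $y_1=o_1$. The space $\widehat G/H_1$ is homogeneous under $L$, and $c_r$ acts on it through $z$. The isotropy algebra $\fh'\subset\fl$ of $o_1$ contains $\fl_\phi$. So it has an $L_\phi$-invariant complement $\fm^-\oplus\fm^+$ with $\fm^\pm\subset\fl^\pm$. The map $\xi\mapsto\exp(\xi)o_1$ on this complement is $L_\phi$-equivariant and a diffeomorphism near $0$. In this chart the cocycle is linear, contracts $\fm^-$ and expands $\fm^+$. Hence an orbit that stays close to $o_1$ for all large positive times lies in $\exp(\fm^-)o_1$, and one that does so for all large negative times lies in $\exp(\fm^+)o_1$. By \eqref{eq_homoclinic},
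\begin{equation*}
  y_1=\exp(\xi^-)o_1=\exp(\xi^+)o_1\qquad\mbox{with }\xi^\pm\in\fm^\pm.
\end{equation*}
Let $\omega$ span the top exterior power of $\fh'$ inside $\bigwedge\fl$, and let $Y\in\fa^+$. The vectors $\exp(\xi^\pm)\omega$ are proportional, because both represent the isotropy algebra of $y_1$. Now $\omega$ is an eigenvector of $Y$. The vector $\exp(\xi^+)\omega-\omega$ involves only larger eigenvalues of $Y$, and $\exp(\xi^-)\omega-\omega$ only smaller ones. So both differences vanish. As $\xi^+$ is nilpotent, it annihilates $\omega$ and thus normalizes $\fh'$. Then $[Y,\xi^+]\in\fh'\cap\fm^+=0$, which gives $\xi^+=0$ and $y_1=o_1$.

If $y_j=o_j$, then $y_{j+1}$ lies in the fiber $H_j/H_{j+1}\cong V_j$. There $c_r$ acts linearly and hyperbolically, so \eqref{eq_homoclinic} forces $y_{j+1}=o_{j+1}$. By induction, $p(x)=p(\widetilde\sigma(u))$. For large $t$, the point $\widetilde\sigma(\theta_tu)$ therefore lies in the discrete set $p^{-1}(p(o))$, and it converges to $o$. So it eventually equals $o=\psi_{t,u}x$, and the claim follows.

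\emph{Step 4.} We return to the original system and put $\sigma(u)=\widetilde\sigma(u,0)$. By Lemma \ref{lem_slide}(ii), the graph of $\sigma$ lies in $\EC$.

For the reverse inclusion, note that if $\ep'$ is small, then the endpoints of any $(\ep',1)$-chain are joined by a solution of the $\ep$-enlarged system. Indeed, by \eqref{eq_metric}, a link of the chain leads from a point $x$ to $\exp(\xi)\psi_{T,u}x$, with $T\geq1$ and $|\xi|\leq2\ep'$. The curve $\exp(t\xi/T)\psi_{t,u}$, $0\leq t\leq T$, solves the right-invariant equation with right-hand side
\begin{equation*}
  \xi/T+\Ad(\exp(t\xi/T))X(u(t))=X(u(t))+O(|\xi|),
\end{equation*}
and the implied constant is independent of the link.

Let $(u,x)\in\EC$ and $n\geq1$. Join $o$ to $\varphi(-n,x,u)$ in this way, follow $u$ on $[-n,n]$, and join $\varphi(n,x,u)$ to $o$. We obtain a compactly supported control $(u_n,w_n)$, equal to $(u,0)$ on $[-n,n]$, whose trajectory through $x$ equals $o$ for large $|t|$. By Step 3, $x=\widetilde\sigma(u_n,w_n)$. Letting $n\to\infty$ gives $x=\sigma(u)$. So $\EC$ is the graph of $\sigma$. In particular $E$ is compact, and it is hyperbolic by Step 2.
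\end{proof}

Apply Proposition \ref{prop_sufficient} to the base point of $G/Z_\phi$, and lift the invariant section to $G$. This gives a continuous map $k_\phi:\UC\to G$ with $k_\phi(0)=1$ and
\begin{equation}\label{eq_universal}
  c_\phi(t,u):=k_\phi(\theta_tu)^{-1}\psi_{t,u}k_\phi(u)\in Z_\phi.
\end{equation}
The subalgebra $\fz_\phi(u):=\Ad(k_\phi(u))\fz_\phi$ does not depend on the lift. For any action of $G$ we define the \emph{center bundle} by
\begin{equation*}
  \CC(u,x):=\{X(x)\ :\ X\in\fz_\phi(u)\}\subset T_xM.
\end{equation*}
By \eqref{eq_universal} it is invariant under the linearized flow. We do not claim that its rank is constant in general. If $x$ is fixed by $Z_\phi$, then $u\mapsto k_\phi(u)x$ is an invariant section. We denote its graph by $\Gamma_x$ and its image by $E_x$.

The characterization on homogeneous spaces now reads as follows.

\begin{theorem}\label{thm_main}
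Consider the system \eqref{eq_ris} on a connected Lie group $G$. Let $H$ be a closed subgroup, and give $M=G/H$ the quotient metric. For every chain control set $E$ of the induced system, the following conditions are equivalent:
\begin{enumerate}
\item[(i)] $\CC(u,x)=0$ for one, or equivalently for all, $(u,x)\in\EC$.
\item[(ii)] $E$ is compact and uniformly hyperbolic.
\item[(iii)] $\fz_\phi\subset\fg_x$ for some $x\in E$.
\item[(iv)] $E$ has a Floquet gap.
\end{enumerate}
The map $x\mapsto E_x$ is a bijection from the set of fixed points of $Z_\phi$ in $M$ onto the set of hyperbolic chain control sets, and the lift of $E_x$ is $\Gamma_x$.
\end{theorem}

\begin{proof}
Propositions \ref{prop_graph}, \ref{prop_necessary} and \ref{prop_sufficient} give (ii) $\Rightarrow$ (iv) $\Rightarrow$ (iii) $\Rightarrow$ (ii). Let $x$ be fixed by $Z_\phi$, and let $E$ be the chain control set containing $x$. Its lift is a graph and contains $\Gamma_x$ by Lemma \ref{lem_slide}(ii). So $\EC=\Gamma_x$ and $E=E_x$. Any fixed point of $Z_\phi$ in $E$ lies in $E(0)=\{x\}$. This proves the last statement.

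Finally, $\CC(u,y)=0$ means that $x=k_\phi(u)^{-1}y$ is fixed by $Z_\phi$. Hence (iii) implies that $\CC$ vanishes on all of $\EC=\Gamma_x$. Conversely, if $\CC$ vanishes at one point $(u,y)\in\EC$, then $y\in E\cap E_x$. So $E=E_x$, and (iii) holds.
\end{proof}

\begin{remark}\label{rem_choices}
The algebra $\fz_\phi$ does not depend on the choices made in Section \ref{subsec_hom}. Indeed, let $\fz'$ result from other choices. The chain control set through the base point of $G/Z_\phi$ is hyperbolic, so it contains a common zero of $\fz'$. This zero is an equilibrium for $u=0$ and hence is the base point. Thus $\fz'\subset\fz_\phi$, and equality follows by symmetry.
\end{remark}

We now recover the theorem of \cite{DK1}. Let $G$ be non-compact semisimple with finite center. We use the following facts from \cite[Secs.~4 and 5]{DK1}, which go back to \cite{BSM,SMS}. There is an element $H_\phi$ of the closed chamber, and the flag type $\Theta(\phi)$ is the set of simple roots vanishing on it. There is an invariant section $\rmh$ of the adjoint orbit of $H_\phi$, and $\Ad\psi_{t,u}$ uniformly contracts the sum of the negative eigenspaces of $\ad\rmh(u)$. The chain control sets on $\F_\Theta$ are the sets $E_{\Theta,w}$ with fibers $\fix_\Theta(\rmh(u),w)$. Here $\fix_\Theta(\Ad(g)H_\phi,w)=gZ_{H_\phi}wb_\Theta$ is connected, $Z_{H_\phi}$ is the centralizer of $H_\phi$, and $b_\Theta$ is the base point.

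\begin{corollary}
In this situation $\Theta(\phi)=\Theta_\Lambda$, and $\fz_\phi(u)$ is the centralizer of $\rmh(u)$, so $\CC$ is the center bundle of \cite{DK1}. For $E=E_{\Theta,w}$, conditions (i)--(iv) are equivalent to $\langle\Theta(\phi)\rangle\subset w\langle\Theta\rangle$.
\end{corollary}

\begin{proof}
Here $\widehat G=L=\Ad(G)$ and $\fz_\phi=\fl_\phi$. The element $\rmh(0)$ commutes with $X_0$ and hence with $D$, so $\rmh(0)$ and $D$ lie in a common Cartan subspace. By the contraction property, a root that is positive on $\rmh(0)$ is positive on $D$. So they lie in a common closed chamber, and by Remark \ref{rem_choices} we may assume that $\rmh(0)=H_\phi\in\cl\fa^+$.

For $T$-periodic $u$, the element $\psi_{T,u}$ centralizes $\rmh(u)$. The contraction property then gives $\alpha(\lambda(\psi_{T,u}))\geq\delta T$ for all $\alpha\in\Sigma\backslash\Theta(\phi)$, with a fixed $\delta>0$. So $\Theta_\Lambda\subset\Theta(\phi)$. Conversely, $Z_\phi$ fixes $b_{\Theta_\Lambda}$. By Theorem \ref{thm_main}, the fiber $Z_{H_\phi}b_{\Theta_\Lambda}$ is a point, and so $\Theta(\phi)\subset\Theta_\Lambda$.

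Thus $\fz_\phi$ is the centralizer of $H_\phi$. Lemma \ref{lem_slide}(ii) and Theorem \ref{thm_main}, applied to the adjoint orbit, give $\rmh(u)=\Ad(k_\phi(u))H_\phi$. Condition (iii) says that the fiber $Z_{H_\phi}wb_\Theta$ is a point, that is, $\fz_\phi\subset w\fp_\Theta$ for the parabolic subalgebra $\fp_\Theta$. In terms of roots, this reads $\langle\Theta(\phi)\rangle\subset w(\Pi^+\cup\langle\Theta\rangle)$. Since the left-hand side is symmetric, it is equivalent to $\langle\Theta(\phi)\rangle\subset w\langle\Theta\rangle$.
\end{proof}

We next drop transitivity.

\begin{theorem}\label{thm_actions}
Let the connected Lie group $G$ act smoothly on a manifold $M$, endowed with any Riemannian metric. For a chain control set $E$ of the system induced by \eqref{eq_ris}, the following conditions are equivalent:
\begin{enumerate}
\item[(i)] $E$ is compact and uniformly hyperbolic.
\item[(ii)] $E$ has a Floquet gap, and each fiber $E(u)$ has at most one point.
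\end{enumerate}
In this case $E=E_x$ for a unique fixed point $x$ of $Z_\phi$. In particular, $E$ lies in a single orbit of $G$.
\end{theorem}

\begin{proof}
Proposition \ref{prop_graph} shows that (i) implies (ii). Assume (ii). By Proposition \ref{prop_necessary}, $E$ contains a fixed point $x$ of $Z_\phi$. By Lemma \ref{lem_slide}(ii) we have $\Gamma_x\subset\EC$, and the condition on the fibers gives equality. So $E=E_x$ is compact, and $x$ is the only point of $E(0)$.

Let $\pi$ be the isotropy representation of $Z_\phi$ on the full tangent space $T_xM$. By \eqref{eq_universal}, the derivatives of the maps $k_\phi(u)$ at $x$ conjugate the linearization over $\Gamma_x$ to $\pi\circ c_\phi$. The Floquet exponents of this cocycle are therefore bounded away from zero. By Lemma \ref{lem_beta}, the image of $c_\phi$ in $L$ is a block reduction, and Proposition \ref{prop_criterion} applies with $B=Z_\phi$. Hence $E$ is hyperbolic.
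\end{proof}

\begin{remark}
By Palais \cite{Pal}, a finite-dimensional Lie algebra of vector fields on a compact manifold integrates to a Lie group action. So Theorem \ref{thm_actions} applies to every system \eqref{eq_cas} on a compact manifold for which $f_0,\ldots,f_m$ generate such an algebra. The condition on the fibers cannot be omitted. To see this, take $G=\R$, vanishing control vector fields, and a flow for which a homoclinic loop of a hyperbolic saddle is a chain recurrent component. The loop has a Floquet gap but is not hyperbolic.
\end{remark}

\begin{example}
If $G$ is solvable, then $L$ is abelian and $\lambda:G\to\fa$ is a homomorphism. By convexity, $\Lambda=(\rmd\lambda)_1X(U)$, so $\fz_\phi$ is determined by the constant controls.

For a group that is neither solvable nor semisimple, let $\Gl^+(d,\R)\ltimes\R^d$, $d\geq2$, act on the space of affine $k$-planes in $\R^d$. Suppose that the drift is a diagonal matrix with decreasing entries. Then $\Lambda\subset\R^d$ is the closure of the set of vectors $\ell(\Psi_{T,u})/T$, where $\Psi$ is the linear part of $\psi$. Consider the plane spanned by the basis vectors $e_i$, $i\in I$, where $|I|=k$. The weights of the tangent space at this plane are the functionals $y_j$ and $y_j-y_i$ on $\R^d$, with $i\in I$ and $j\notin I$. So the plane lies in a hyperbolic chain control set iff none of these functionals has a zero on $\Lambda$.
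\end{example}

The last example shows that the uniform gap is needed even on a flag manifold. For a related phenomenon in discrete time, see \cite[Sec.~3.4]{KPo}.

\begin{example}\label{ex_gap}
Let $\Sl(3,\R)$ act on $\R\mathrm{P}^2$. Take $U=[-1,1]$ and $X(u)=\frac{1-u}2A_-+\frac{1+u}2A_+$, where
\begin{equation*}
  A_-=\begin{pmatrix}1&1&0\\0&0&0\\0&1&-1\end{pmatrix},\qquad
  A_+=\begin{pmatrix}-1&0&0\\1&0&1\\0&0&1\end{pmatrix}.
\end{equation*}
Both matrices have the eigenvalues $1,0,-1$. Each $X(u)$ is tridiagonal with nonnegative off-diagonal entries, so all minors of $\psi_{T,u}$ are nonnegative for $T>0$ (cf.~Schwarz \cite{Sch}). Unless $u\equiv1$ or $u\equiv-1$ on $[0,T]$, the four entries of $\psi_{T,u}$ adjacent to the diagonal are positive. An invertible matrix with these two properties has distinct positive eigenvalues (Gantmacher and Krein \cite{GKr}). Hence all Floquet exponents of all periodic trajectories on $\R\mathrm{P}^2$ are nonzero.

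By Lemma \ref{lem_slide}(i), the leading eigenlines of the matrices $X(u)$ lie in one chain control set $E$. Suppose that $E$ is hyperbolic, with invariant section $\sigma$. Then $\sigma(-1)=[e_1]$ and $\sigma(1)=[e_2+e_3]$. For $u(t)=\operatorname{sign}t$, the trajectory $\sigma(\theta_tu)$ tends to $[e_1]$ as $t\to-\infty$. Since $[e_1]$ is a sink for $A_-$, the trajectory equals $[e_1]$ for $t\leq0$. For $t\geq0$ it stays in the projectivization of the $A_+$-invariant plane spanned by $e_1$ and $e_2$. So it cannot tend to $\sigma(1)$, which contradicts the continuity of $\sigma$. Thus $E$ is not hyperbolic.
\end{example}

\end{document}
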